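# A golden-ratio barrier for the Gaussian copula sampler on rare discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marbac, Biernacki and Vandewalle fit their mixture of Gaussian copulas with a Metropolis-within-Gibbs sampler, which obtains each correlation matrix by normalizing an inverse Wishart draw. We show that this method can fail with one class, two variables, complete data and a correct model. Let the variables be binary or Poisson, with the same sufficiently small probability of being nonzero. If the true correlation exceeds $(\sqrt5-1)/2$, the sampler started from independence settles close to $(\sqrt5-1)/2$, and stays there for a number of iterations exponential in the sample size. Smaller positive correlations are approximately recovered. With suitable unequal margins, the barrier is arbitrarily close to zero.

Two further results concern binary variables and exact latent draws. First, for a common prevalence of at most 1.25% and a correlation close enough to one, every invariant distribution gives exponentially small mass to a neighbourhood of the true parameter. Second, every smooth symmetric normalization whose slope falls below $2\rho/(1+\rho^2)$ at some $\rho>0$ has a barrier, and this bound is sharp.

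**Keywords.** Data augmentation, Gaussian copula, Inconsistency, Metropolis-within-Gibbs algorithm, Mixed data.

**MSC** 62F15, 62H30, 65C05.

## 1 Introduction

A Gaussian copula describes the dependence between variables of different kinds through a latent Gaussian vector. Marbac, Biernacki and Vandewalle [MBV14] use one such copula per class, with Gaussian, Poisson or multinomial margins, to cluster mixed data. Their estimate is the average output of a Metropolis-within-Gibbs sampler. Their simulations suggest that it converges, and a later arXiv version (Section 3.2) states that it is consistent.

The latent vector has unit variances, so the usual conjugate update of a covariance matrix is unavailable. The literature has three main ways of handling this.

The first is *parameter expansion* [LRW98], which lets the latent scales vary. In the sampler of Hoff [Hof07], the data enter only through ranks, so the chain can run on covariance matrices. Moffa and Kuipers [MK14] explain how the invariance of the probit likelihood makes constrained and unconstrained maximization equivalent.

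The second is to *enforce the constraint*, for instance by a Metropolis-Hastings correction [LD06]. Such schemes are delicate. Jiao and van Dyk [JvD15] found an error in samplers for the multinomial probit model, and showed numerically that it changes their stationary distribution.

The third is to *normalize* an unconstrained update while leaving the thresholds alone. This is used as an approximate M step in [GLMZ15, ZU20], and as a sampling step in [MBV14]. To our knowledge, no bound on its effect on that sampler has been published.

We show that the effect can be as large as the correlation itself, and we compute it for one class with two rare discrete variables. Two steps of [MBV14] combine to produce it. The proposals for the margins ignore the dependence, so they hold the thresholds at their true values. With the thresholds held, the normalization can move the correlation in the wrong direction. The main technical difficulty is that the latent variables are only partly refreshed at each iteration, and the chain must be followed for an exponentially long time.

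Section 2 recalls the model and the sampler. Section 3 states the lower bounds, and Section 4 gives the sharp condition on other normalizations. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 One Gaussian copula and its sampler

### 2.1 Model

We observe $n$ independent copies of $x=(x^1,x^2)$. The latent vector is $y\sim\mathcal N(0,\Gamma_\rho)$, where $\Gamma_\rho$ is the $2\times2$ correlation matrix with off-diagonal entry $\rho$. Each $x^j$ is a nondecreasing function of $y^j$, and is either binary (coded $0,1$) or Poisson.

In both cases the margin is determined by the *threshold* $\tau_j$ such that $x^j\ge1$ exactly when $y^j>\tau_j$. An observation $x$ confines $y$ to a rectangle $C_\tau(x)$, called its *cell*. The true parameter is $(\tau^\circ,\rho^\circ)$. It is identifiable, because $\Pr(x^1\ge1,x^2\ge1)$ is strictly increasing in $\rho$.

**Remark 2.1** (Notation). We write $\phi$ and $\Phi$ for the standard normal density and cdf, $\bar\Phi=1-\Phi$, and $\phi_\rho$ for the density of $\mathcal N(0,\Gamma_\rho)$. The integral of $\psi$ under $\mu$ is $\mu(\psi)$.

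### 2.2 Sampler

With one class, Sections 3.2 and 3.3 of [MBV14] give the following algorithm. The initial value is the one used in their Sections 4 and 5.

**Algorithm 2.2.** Start from the marginal maximum likelihood estimate $\tau^{(0)}$ and from $\rho^{(0)}=0$. At iteration $r$, put $a=\rho^{(r-1)}$ and perform three steps.

1. For each individual $i$, propose $y^\star$ from $\mathcal N(0,I)$ truncated to $C_{\tau^{(r-1)}}(x_i)$. Accept it with probability $\min\{1,w_a(y^\star)/w_a(y_i)\}$, where $w_a=\phi_a/\phi_0$.
2. For $j=1,2$, propose the $j$th margin from its conjugate posterior under independence, and accept or reject it to obtain $\tau_j^{(r)}$. Then redraw each $y_i^j$ from $\mathcal N(ay_i^{3-j},1-a^2)$, truncated to the interval prescribed by $x_i^j$ and $\tau_j^{(r)}$.
3. Put $\bar S^{(r)}=(I+\sum_i y_iy_i^T)/n$, draw $\Lambda^{(r)}\sim\mathcal W^{-1}(n+3,n\bar S^{(r)})$, and set
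$$\rho^{(r)}=\Pi(\Lambda^{(r)}),\qquad \Pi(\Lambda)=\Lambda_{12}/\sqrt{\Lambda_{11}\Lambda_{22}}.\tag{1}$$

We call this the *Metropolis version*. In the *exact version*, step 1 is an exact draw from $\mathcal N(0,\Gamma_a)$ truncated to the cell, as in equation (21) of [MBV14]. Our results hold for any acceptance rule in step 2 that depends on the data, the current state and the proposal.

### 2.3 Mean update

Keep the thresholds at $\tau^\circ$, and write $C(x)=C_{\tau^\circ}(x)$. Let $P_a$ be the law of $x$ when the correlation is $a$, and let $P^\circ=P_{\rho^\circ}$.

**Definition 2.3** (Mean update). Under $\mu_a$, the observation $x$ has law $P^\circ$, and $y$ given $x$ is $\mathcal N(0,\Gamma_a)$ truncated to $C(x)$. We put $S(a)=\mu_a(yy^T)$ and $T(a)=\Pi(S(a))$.

The following heuristic explains the barrier. Let both thresholds equal a large $t$, and let $a<\rho^\circ$. The data contain more pairs $(1,1)$ and $(0,0)$ than $P_a$ predicts, and fewer pairs $(1,0)$ and $(0,1)$. The latent vectors of these four cells lie near $t(1,1)$, $0$, $t(1,a)$ and $t(a,1)$.

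Each exchange of two discordant pairs for two concordant ones therefore adds $t^2(1-2a)$ off the diagonal of $\sum y_iy_i^T$, and $-t^2a^2$ on it. After normalization, the change is proportional to
$$1-2a+a^3=(1-a)(1-a-a^2).$$
For $a>(\sqrt5-1)/2$, evidence of a larger correlation makes the update smaller.

**Definition 2.4** (Barrier). For $0<\gamma\le1$, let
$$k_\gamma(a)=\gamma-(1+\gamma^2)(a-a^3/2).$$
The barrier $b_\gamma$ is the root of $k_\gamma$ in $(0,5/8)$.

This root exists and is unique, since $k_\gamma$ decreases on $[0,5/8]$ and $5/8-(5/8)^3/2>1/2$. We have $b_1=(\sqrt5-1)/2$. We also have $b_\gamma<\gamma$, since $k_\gamma(\gamma)=-\gamma^3(1-\gamma^2)/2$.

## 3 Lower bounds for the sampler

### 3.1 Output of the sampler

**Theorem 3.1** (Barrier). *Let $0<\gamma\le1$ and $\tau^\circ=(t,\gamma t)$. Let $x^1$ be binary or Poisson, and let $x^2$ be binary. If $\gamma=1$, then $x^2$ may also be Poisson. Fix $\varepsilon>0$ and $\rho^\circ\in(0,1)$ with $\rho^\circ\ne b_\gamma$, and put*
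$$m=\min(\rho^\circ,b_\gamma).$$
*For every sufficiently large $t$, there are $R,c>0$ with the following property. For all large $n$, with probability at least $1-e^{-cn}$, either version of Algorithm 2.2 satisfies*
$$0\le\rho^{(r)}\le m+\varepsilon\quad(r\le e^{cn}),\qquad |\rho^{(r)}-m|\le\varepsilon\quad(R\le r\le e^{cn}),$$
*and its thresholds stay within $\varepsilon$ of $\tau^\circ$ for $r\le e^{cn}$.*

Above the barrier, the average output is thus inconsistent for every run of subexponential length, whatever the burn-in. The Poisson case satisfies the identifiability condition of [MBV14].

**Corollary 3.2** (No nonzero correlation is safe). *Let $0<|\rho^\circ|<1$ and $\varepsilon>0$. There are a Poisson margin, a binary margin and $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, we have $|\rho^{(r)}|\le\varepsilon$ for all $r\le e^{cn}$.*

*Proof.* For $\rho^\circ>0$, apply Theorem 3.1 with $\gamma<\min(\rho^\circ,\varepsilon/2)$ and tolerance $\varepsilon/2$. Exchanging the two levels of $x^2$ changes the signs of $\rho^\circ$ and of every $\rho^{(r)}$. □

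One purpose of the copula is to avoid the extra classes that local independence creates. The barrier can bring them back.

**Corollary 3.3** (Model selection). *In Theorem 3.1, let both variables be binary and let $\rho^\circ>b_\gamma+\varepsilon$. Compute the BIC of the one-class copula at any average of the first $e^{cn}$ iterates. With probability tending to one, BIC prefers the two-class locally independent model, fitted by maximum likelihood, to this true model.*

*Proof.* The estimated law lies in a compact set of $2\times2$ tables that does not contain $P^\circ$. Its log-likelihood therefore falls short of the saturated one by an amount of order $n$. The two-class model is saturated, as is seen by taking $x^1$ as the class. The penalties differ by $O(\log n)$. □

### 3.2 Invariant distribution

For the exact version, the sampled parameters form a Markov chain given the data. We can then go beyond exponential times, and give an explicit condition on the margins.

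**Theorem 3.4** (The chain avoids the truth). *Consider the exact version, with two binary variables and $\tau^\circ=(t,t)$. Assume one of the following:*

*(i) $t\ge\sqrt5$, and $\rho^\circ<1$ is sufficiently close to $1$, depending on $t$;*

*(ii) $(\sqrt5-1)/2<\rho^\circ<1$, and $t$ is sufficiently large, depending on $\rho^\circ$.*

*Then there are $c>0$ and a neighbourhood $\mathcal U$ of the true parameter such that the following holds for large $n$, with probability at least $1-e^{-cn}$ over the data. From every starting value,*
$$\limsup_{N\to\infty}\frac1N\sum_{r=1}^N\Pr\big((\tau^{(r)},\rho^{(r)})\in\mathcal U\,\big|\,\text{data}\big)\le e^{-cn}.$$
*In particular, every invariant distribution gives $\mathcal U$ mass at most $e^{-cn}$.*

The posterior mass of $\mathcal U$ tends to one, since this is an identifiable multinomial model with a positive prior density. So the posterior is not invariant for the chain. The condition $t\ge\sqrt5$ holds for every prevalence of at most 1.25%.

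## 4 Other normalizations

One may try to keep the conjugate draw and change only the map $\Pi$.

**Definition 4.1** (Normalization rule). A *rule* is a measurable map $\Pi$ from positive definite $2\times2$ matrices to $(-1,1)$ such that:

- $\Pi(\Gamma_a)=a$ for all $a$;
- $\Pi$ is invariant under exchange of the two variables;
- $\Pi$ is continuously differentiable near the correlation matrices.

Its *slope* $\kappa$ is defined by
$$\Pi'(\Gamma_a)[H]=H_{12}-\tfrac12\kappa(a)(H_{11}+H_{22}).\tag{2}$$

Rule (1) has slope $a$. Resetting the diagonal to one has slope $0$. The constrained Gaussian likelihood gives a third rule: $\Pi_{\rm KL}(\Lambda)$ is the largest minimizer over $a$ of
$$F(a,\Lambda)=\tfrac12\{\log\det\Gamma_a+\operatorname{tr}(\Gamma_a^{-1}\Lambda)\}.$$

**Theorem 4.2** (Sharp slope). *Consider the exact version, with two binary variables and a rule $\Pi$ in step 3. Each conclusion below holds for some $c>0$ and all large $n$, with probability at least $1-e^{-cn}$.*

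*(a) Suppose that $\kappa(a)<2a/(1+a^2)$ for some $a\in(0,1)$. For every $\rho^\circ\in(a,1)$, there are thresholds for which $\rho^{(r)}\le a$ for all $r\le e^{cn}$.*

*(b) The rule $\Pi_{\rm KL}$ has slope $2a/(1+a^2)$ at every $a$. For all thresholds, all $\rho^\circ\in(-1,1)$ and all $\varepsilon>0$, there is $R$ such that this rule gives $|\rho^{(r)}-\rho^\circ|\le\varepsilon$ for $R\le r\le e^{cn}$.*

Part (b) is a stochastic form of the usual EM ascent property [DLR77]. It shows that the bound in (a) cannot be raised. It does not assert that the modified chain samples the posterior.

## 5 Conclusion and future extensions

The convergence observed in [MBV14] cannot be turned into a general consistency theorem for runs of subexponential length. For two rare discrete variables as in Theorem 3.1, the output is close to $\min(\rho^\circ,b_\gamma)$. For binary variables and exact latent draws, infinitely long runs can also fail, and a suitable change of normalization removes the barrier.

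Our proofs cover one class and two variables. They do not give an explicit size of $t$ in Theorem 3.1, and they do not describe the Metropolis version beyond $e^{cn}$ iterations. The effect of the barrier on the partition, when several classes overlap, also remains open.

## A Analysis of one iteration

Proposition A.1 computes the mean update. Proposition A.2 replaces the $n$ latent vectors by the law of one of them. Proposition A.3 controls the lag caused by their incomplete refreshment.

We use the following fact throughout. Truncate a Gaussian law in dimension at most two, with covariance at most $2I$, to a convex set. If $y^*$ is the mode of the truncated law, then
$$\Pr(|y-y^*|>z)\le e^{-z^2/4}.\tag{3}$$
Indeed, along each ray from $y^*$, the ratio of its density to that of $\mathcal N(y^*,2I)$ is nonincreasing. Its distance to $y^*$ is therefore stochastically smaller than under that law.

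### A.1 Drift

Put $q_a=P_a(x^1\ge1,x^2\ge1)$ and $q^\circ=q_{\rho^\circ}$.

**Proposition A.1** (Drift). *Take the margins of Theorem 3.1 and let $t\to\infty$. Uniformly for $a$ in compact subsets of $[0,\gamma)$,*
$$S(a)-\Gamma_a=t^2(q^\circ-q_a)\{Q(a)+o(1)\}+O(t^2q_0),\tag{4}$$
*where*
$$Q(a)=\begin{pmatrix}-\gamma^2a^2&\gamma-a(1+\gamma^2)\\ \gamma-a(1+\gamma^2)&-a^2\end{pmatrix}.$$
*The last term of (4) is absent if both variables are binary. Moreover, $0<\partial_aq_a\le Ct^2q_a$ on such subsets, and $q_a/q_{a'}\to0$ for fixed $0\le a<\min(a',\gamma)$.*

*Proof.* Let $M_a(x)$ be the second moment matrix of $\mathcal N(0,\Gamma_a)$ truncated to $C(x)$. Then
$$S(a)-\Gamma_a=\sum_x\{P^\circ(x)-P_a(x)\}M_a(x).$$
Since $a<\gamma$, the modes on the cells $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are $0$, $t(1,a)$, $\gamma t(a,1)$ and $t(1,\gamma)$. By (3), $M_a(x)$ is the outer product of the mode, up to $O(t)$. For binary variables, equality of the margins gives
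$$P^\circ(x)-P_a(x)=(-1)^{x^1+x^2}(q^\circ-q_a),\tag{5}$$
and (4) follows.

With Poisson margins, let $\mathcal A$ be the event that some count exceeds one. For every correlation, its probability is $O(\bar\Phi(t)^2)=O(q_0)$. So (5) holds on $\{0,1\}^2$ up to $O(q_0)$. By (3), $\|M_a(x)\|\le C(1+|y|^2)$ for every $y\in C(x)$. The remaining cells therefore contribute at most a constant times $E[(1+|y|^2)1_{\mathcal A}]$, summed over the two Gaussian laws. Splitting at $|y|^2=8t^2$ shows that this is $O(t^2q_0)$.

Finally, let $v=(1,\gamma)$ and
$$\omega(a)=v^T\Gamma_a^{-1}v=1+(\gamma-a)^2/(1-a^2),$$
which decreases strictly on $[0,\gamma)$. The vector $\Gamma_a^{-1}v$ has positive entries, so the quadrant with corner $tv$ lies in a half-plane of probability $\bar\Phi(t\sqrt{\omega(a)})$. Integrating over a square of side $1/t$ at the corner gives a lower bound. Thus
$$C^{-1}t^{-2}\phi_a(tv)\le q_a\le e^{-t^2\omega(a)/2}.$$
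Plackett's identity $\partial_aq_a=\phi_a(tv)$ [Pla54] gives the derivative bound. For the last claim, use $q_{a'}\ge q_{a''}$ with $a<a''<\min(a',\gamma)$. □

### A.2 Uniform law of large numbers

Fix the thresholds at $\tau^\circ$ and the correlation at $a$. Let $G^0$ be the kernel of step 1 for one individual, and let $G^1,G^2$ be the two coordinate updates of step 2. They all preserve $\mu_a$. Put $K_a=G^0G^1G^2$.

For a sequence $a_0=0,a_1,\dots$, define
$$\nu_0=\mu_0,\qquad\nu_{r+1}=\nu_rK_{a_r}.\tag{6}$$
In the exact version, $\nu_{r+1}=\mu_{a_r}$.

**Proposition A.2** (Uniform approximation). *Fix the true parameter, $\bar\rho\in(0,1)$ and $\delta>0$. For every sufficiently small box $B$ centred at $\tau^\circ$, there is $c>0$ such that, for large $n$ and each $r$, the following holds on an event $\mathcal G_r$ of probability at least $1-e^{-cn}$.*

*If $\tau^{(s)}\in B$ and $|\rho^{(s)}|\le\bar\rho$ for all $s<r$, then $\tau^{(r)}\in B$. Moreover, both $\bar S^{(r)}$ and $\Lambda^{(r)}$ are within $\delta$ of $\nu_r(yy^T)$, where (6) is computed with $a_s=\rho^{(s)}$.*

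*In the exact version, the hypothesis is needed only for $s=r-1$. The event $\mathcal G_r$ is then a fixed function of the data and of the random inputs of iteration $r$.*

*Proof.* The Beta or Gamma proposals of step 2 depend only on the data. They lie in $B$ except with exponentially small probability. Each new threshold is either the old one or a proposal, which proves the first claim.

Generate all truncated normal draws by applying quantile functions to independent uniform variables. Use another uniform variable for each acceptance in step 1. In the exact version, only the second coordinate of the draw in step 1 is used, and we generate it by its marginal quantile function.

We first drive an individual by an arbitrary deterministic sequence with values in $B\times[-\bar\rho,\bar\rho]$, and call its latent vector $Y_r$. In the Metropolis version $a_0=0$, so the first proposal is accepted and we may take $Y_0=0$.

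*An envelope.* Put $D(x)=\sup_{\tau\in B}\operatorname{dist}(0,C_\tau(x))$. Let $\xi_s$ be the largest value of $2\{-\log\min(U,1-U)\}^{1/2}$ over the uniform variables $U$ used for this individual's quantiles at iteration $s$. By (3), each draw is within $\xi_s$ of the corresponding coordinate of its mode. The mode of a normal law with mean $z$, truncated to an interval, has modulus at most $|z|$ plus the distance from $0$ to the interval. Hence
$$|Y_s|_\infty\le\bar\rho\,|Y_{s-1}|_\infty+C(D(x)+\xi_s),$$
and so
$$|Y_r|_\infty\le Z_r:=C\sum_{s=1}^r\bar\rho^{\,r-s}(D(x)+\xi_s).\tag{7}$$
Here $C$ depends only on $\bar\rho$. We choose it so that $Z_s$ also bounds the proposal at iteration $s$. The envelope does not depend on the driving sequence.

For binary margins, $D$ is bounded. For Poisson margins, the Gaussian tail bound gives $D(x)^2\le C\{1+\sum_jx^j\log(1+x^j)\}$. In both cases, $\sup_rE\exp(c'Z_r^2)<\infty$ for some $c'>0$.

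*Forgetting.* Let $\tilde Y_r$ be obtained by restarting at $0$ at time $\max(r-L,0)$. It also satisfies (7). For both trajectories and every driving sequence, the acceptance probability at iteration $s$ is at least $\exp\{-C(Z_{s-1}^2+Z_s^2)\}$. If the acceptance variable falls below this bound, both trajectories accept the same proposal and then coincide.

Let $\mathcal N_r$ be the event that $r>L$ and that this never happens in the last $L$ iterations. By Markov's inequality, with probability at least $1-C/M$, half of these iterations have $Z_{s-1}^2+Z_s^2\le M$. The acceptance variables are independent of the $Z_s$, so
$$\Pr(\mathcal N_r)\le C/M+(1-e^{-CM})^{L/2}.$$
This tends to zero uniformly in $r$, on taking $M$ and then $L$ large. For every driving sequence,
$$\|Y_rY_r^T-\tilde Y_r\tilde Y_r^T\|\le CZ_r^21_{\mathcal N_r}.$$
By the Cauchy-Schwarz inequality, we can fix $L$ so that the right side has arbitrarily small mean, uniformly in $r$. In the exact version, $L=1$ suffices and there is no error.

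*Bracketing.* The vector $\tilde Y_r$ depends on a window $\vartheta$ of parameters, which ranges over a compact subset of a Euclidean space. At each fixed $\vartheta$, it is almost surely continuous in $\vartheta$, because ties in the acceptance test have probability zero.

We argue as in [vdV98, Example 19.8]. By dominated convergence and compactness, finitely many balls cover the parameter set, on each of which the oscillation of $\tilde Y_r\tilde Y_r^T$ has arbitrarily small mean. One cover serves for all $r\ge L$, and only finitely many other $r$ remain. The same argument shows that $E\tilde Y_r\tilde Y_r^T$ is uniformly continuous in $\vartheta$. After shrinking $B$, replacing all thresholds by $\tau^\circ$ changes this mean arbitrarily little.

Apply Bernstein's inequality to the values at the centres of the balls, to the oscillations, and to $Z_r^21_{\mathcal N_r}$. These variables are independent across individuals and bounded by $CZ_r^2$. Except with exponentially small probability, $\bar S^{(r)}$ is then as close as required to $\nu_r(yy^T)$, *simultaneously for all driving sequences*. The bound therefore applies to the random sequence produced by the sampler.

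Finally, write $\Lambda^{(r)}=(\bar S^{(r)})^{1/2}(W/n)^{-1}(\bar S^{(r)})^{1/2}$, with an independent $W\sim\mathcal W(n+3,I)$. The matrix $W/n$ is as close to $I$ as required, except with exponentially small probability. □

### A.3 Lag of the latent variables

For rule (1), let
$$u_a(y)=y^1y^2-\tfrac a2\{(y^1)^2+(y^2)^2\},$$
so that $\Pi'(\Gamma_a)[\nu(yy^T)-\Gamma_a]=\nu(u_a)$ for any law $\nu$. With $\bar\rho=5/8$, put
$$\lambda=\frac{\bar\rho^2}{1-\bar\rho^2},\qquad\alpha=\sqrt2\,\bar\rho^3(1-\bar\rho^2),\qquad\bar I=\frac{1+\bar\rho^2}{(1-\bar\rho^2)^2}.$$
The argument below depends on the numerical inequality
$$A^2:=\frac{\alpha^2\bar I}{2(1-\lambda)}=\Big(\frac58\Big)^6\,\frac{89}{64}\cdot\frac{39}{14}<0.481^2.\tag{8}$$

**Proposition A.3** (Lag). *Take the margins of Theorem 3.1. Let $\nu$ be a term of (6), for a sequence in $[0,5/8]$. Let $a,a'\in[0,5/8]$, $\nu^+=\nu K_a$ and $\mathcal E=\mathrm{KL}(\nu\|\mu_a)$. Uniformly as $t\to\infty$, $\mathcal E\to0$ and $a'-a\to0$,*
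$$\|\nu^+(yy^T)-S(a)\|\le C\sqrt{\mathcal E},\tag{9}$$
$$|\nu^+(u_a)-\mu_a(u_a)|\le(\alpha+o(1))\sqrt{\mathcal E},\tag{10}$$
$$\mathrm{KL}(\nu^+\|\mu_{a'})\le(\lambda+o(1))\,\mathcal E+(\bar I/2+o(1))(a'-a)^2.\tag{11}$$

*Proof.* Take $B=\{\tau^\circ\}$ in (7). Then $D(x)$ is at most the norm of the latent vector that generated $x$. By (3) and (7), each moment of $y$ under $\nu^+$ and $\mu_a$ is bounded uniformly in all parameters, including $t$.

The cells other than $C(0,0)$ have total mass $o(1)$, and $C(0,0)$ increases to $\mathbb R^2$. By (3) and dominated convergence, the norms and covariances under $\mu_a$ used below converge to their untruncated values, uniformly in $a$.

*Comparison of integrals.* For two laws $\nu',\mu$, the Cauchy-Schwarz inequality and the bound $\int(\sqrt{d\nu'}-\sqrt{d\mu})^2\le\mathrm{KL}(\nu'\|\mu)$ give
$$|\nu'(\psi)-\mu(\psi)|\le\big(\|\psi\|_{L^2(\nu')}+\|\psi\|_{L^2(\mu)}\big)\sqrt{\mathrm{KL}(\nu'\|\mu)}.$$
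Suppose that the divergence tends to zero and that the fourth moments of $\psi$ are bounded. Applying the same inequality to $\psi^2$ shows that the two norms differ by $o(1)$, so
$$|\nu'(\psi)-\mu(\psi)|\le\big(2\|\psi\|_{L^2(\mu)}+o(1)\big)\sqrt{\mathrm{KL}(\nu'\|\mu)}.\tag{12}$$
For the functions used below, the fourth moments are bounded by Jensen's inequality and the moment bounds above.

None of the kernels $G^j$ increases the divergence from $\mu_a$, so (9) follows. For (10), apply (12) to $\nu G^0$, $\mu_a$ and $\psi=G^1G^2u_a$. Without truncation,
$$G^2u_a=\tfrac12a(1-a^2)\{(y^1)^2-1\},\qquad G^1G^2u_a=\tfrac12a^3(1-a^2)\{(y^2)^2-1\}.$$
Twice the norm of the last function is $\sqrt2\,a^3(1-a^2)\le\alpha$. This proves (10).

*Entropy contraction.* We use transport to contract entropy along a Gibbs sweep; see [ALZ24] for general results of this kind. Work within one cell. The conditional law of $y^1$ given $y^2=z$ is an exponential family with natural parameter $az/(1-a^2)$. Its variance is at most $1-a^2$, since truncating a normal law to an interval reduces its variance [BL76]. The divergence between the conditional laws at $z$ and $z'$ is therefore at most $\lambda(z-z')^2/2$.

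Under $\mu_a$, the density of $y^2$ in the cell is $\phi$ times a log-concave function, by Prékopa's theorem. Such a law $\mu$ satisfies Talagrand's inequality $W_2^2(\cdot,\mu)\le2\,\mathrm{KL}(\cdot\|\mu)$ [Tal96, OV00]. Couple the two laws of $y^2$ optimally and use joint convexity of the divergence. After $G^1$, the divergence of the law of $y^1$ is at most $\lambda$ times the preceding divergence of the law of $y^2$. After $G^2$, the joint divergence equals that of $y^1$. All our laws give mass $P^\circ(x)$ to each cell, so averaging over cells gives
$$\mathrm{KL}(\nu^+\|\mu_a)\le\lambda\mathcal E.\tag{13}$$

*Change of correlation.* Let $s_z=\partial_z\log\phi_z$. Computing cell by cell, the normalizing constants cancel, and
$$\mathrm{KL}(\nu^+\|\mu_{a'})=\mathrm{KL}(\nu^+\|\mu_a)+\mathrm{KL}(\mu_a\|\mu_{a'})-\int_a^{a'}(\nu^+-\mu_a)(s_z)\,dz.$$
The middle term equals
$$\int_a^{a'}\!\int_a^z\sum_xP^\circ(x)\operatorname{Cov}_{\mu_{z'}}(s_{z'},s_z\mid x)\,dz'\,dz.$$
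Its integrand differs by $o(1)$ from the Fisher information $(1+a^2)/(1-a^2)^2\le\bar I$. So this term is at most $(\bar I/2+o(1))(a'-a)^2$.

Both $\nu^+$ and $\mu_a$ are invariant under $G^2$, so $s_z$ may be replaced by $G^2s_z$ in the last term. Without truncation $G^2s_a=0$, because the law of $y^1$ does not depend on $a$. Hence $\|G^2s_z\|_{L^2(\mu_a)}=o(1)$. By (12) and (13), the last term is $o(1)|a'-a|\sqrt{\mathcal E}$, which is $o(1)\{\mathcal E+(a'-a)^2\}$. This proves (11). □

## B Proofs of the theorems

### B.1 Proof of Theorem 3.1

Decrease $\varepsilon$ so that $\varepsilon<m$, $\varepsilon<|\rho^\circ-b_\gamma|$ and $m+\varepsilon<\min(\gamma,5/8)$. Put
$$\eta=t^2q^\circ,\qquad J=\{a\in[0,m+\varepsilon]:q_a\le2q^\circ\}=[0,a^+],\qquad f(a)=\Big(1-\frac{q_a}{q^\circ}\Big)k_\gamma(a).$$
All $o(1)$ and $O(\cdot)$ terms below refer to $t\to\infty$ and are uniform in the iteration. Note that $t^2\eta\le t^4\bar\Phi(t)\to0$.

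*The drift.* We have $q_0=o(q^\circ)$ and $\Pi'(\Gamma_a)[Q(a)]=k_\gamma(a)$. Proposition A.1 therefore gives, uniformly on $J$,
$$S(a)=\Gamma_a+O(\eta),\qquad\mu_a(u_a)=\eta\{f(a)+o(1)\},\qquad f=O(1),\qquad f'=O(t^2).\tag{14}$$
There is also $c_0>0$, independent of large $t$, such that
$$f\ge c_0\ \text{ on }[0,m-\varepsilon/2],\qquad f(a^+)\le-2c_0.\tag{15}$$
The first bound holds because $q_a/q^\circ\to0$ on that interval. For the second, there are two cases.

- If $\rho^\circ>b_\gamma$, then $a^+=b_\gamma+\varepsilon$ and $f(a^+)\to k_\gamma(b_\gamma+\varepsilon)<0$.
- If $\rho^\circ<b_\gamma$, then $q_{a^+}=2q^\circ$ and $f(a^+)=-k_\gamma(a^+)\le-k_\gamma(m+\varepsilon)<0$.

*The good event.* Apply Proposition A.2 with $\bar\rho=5/8$, $\delta=\eta^2$ and a box $B$ within $\varepsilon$ of $\tau^\circ$. After decreasing $c$, with probability at least $1-e^{-cn}$, we have $\tau^{(0)}\in B$ and all the events $\mathcal G_r$ with $r\le e^{cn}$ occur. We work on this event.

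*The induction.* Write $a_r=\rho^{(r)}$, $\zeta=c_0/100$, and
$$d_r=\frac{a_{r+1}-a_r}{\eta},\qquad e_r=\frac{\alpha}{\eta}\sqrt{\mathrm{KL}(\nu_r\|\mu_{a_r})}.$$
We prove by induction that
$$a_r\in J,\qquad e_r\le0.95\,|f(a_r)|+\zeta.\tag{16}$$
This holds at $r=0$, since $a_0=e_0=0$. Suppose that it holds up to $r$.

By (9) and (14), $\nu_{r+1}(yy^T)=\Gamma_{a_r}+O(\eta)$. Proposition A.2 and a Taylor expansion of $\Pi$ give
$$a_{r+1}-a_r=\nu_{r+1}(u_{a_r})+O(\eta^2).$$
By (10) and (14),
$$|d_r-f(a_r)|\le e_r+o(1).\tag{17}$$
In particular, $d_r=O(1)$. Whenever $|f(a_r)|\ge c_0$, (16) and (17) show that $d_r$ has the sign of $f(a_r)$ and that $|d_r|\ge c_0/50$.

By (15), the chain moves up if $a_r\le m-\varepsilon/2$. It moves down if $a_r$ is within $O(\eta)$ of $a^+$, because $f'=O(t^2)$ and $t^2\eta\to0$. Its steps are $O(\eta)$, so $a_{r+1}\in J$.

Next, (8) and (11) give
$$e_{r+1}^2\le\lambda e_r^2+(1-\lambda)A^2d_r^2+o(1).$$
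Put $F_r=0.95|f(a_r)|$. By (16) and (17), for large $t$,
$$A|d_r|\le0.481\{1.95|f(a_r)|+\zeta+o(1)\}\le F_r+\zeta/2.$$
Hence
$$e_{r+1}^2\le(F_r+\zeta)^2-\tfrac34(1-\lambda)\zeta^2+o(1).$$
Since $f(a_{r+1})=f(a_r)+o(1)$, this proves (16) at $r+1$ for all sufficiently large $t$. The argument covers both versions, as it uses only that $G^0$ preserves $\mu_a$ and that (7) holds.

The chain therefore stays in $J\subset[0,m+\varepsilon]$. It exceeds $m-\varepsilon/2$ within $R=\lceil50/(c_0\eta)\rceil$ iterations. Since it moves up below that level and its steps are $O(\eta)$, it never again falls below $m-\varepsilon$. □

### B.2 Proof of Theorem 3.4

*The mean update.* We first find $\rho_1\in(0,\rho^\circ)$ such that
$$T([0,\rho_1])\subset(0,\rho_1),\qquad0<T(a)<a\quad(\rho_1\le a<\rho^\circ).\tag{18}$$
By symmetry, $S_{11}=S_{22}$. Thus (5) gives
$$T(a)-a=\frac{(q^\circ-q_a)\,\Delta_t(a)}{S_{11}(a)},\qquad\Delta_t(a)=\sum_x(-1)^{x^1+x^2}\mu_a(u_a\mid x).$$
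The function $\Delta_t$ does not depend on $\rho^\circ$.

In case (ii), Proposition A.1 gives $\Delta_t=t^2(k_1+o(1))$ and $S_{11}=1+o(1)$, uniformly on $[0,\rho^\circ]$. Thus $T(a)-a=o(1)$. Since $k_1(0)>0$ and $k_1<0$ on $(b_1,1)$, any $\rho_1\in(b_1,\rho^\circ)$ satisfies (18) for large $t$.

In case (i), write $y^1,y^2=\sqrt{(1+a)/2}\,V\pm\sqrt{(1-a)/2}\,W$, with independent standard normal $V,W$. Then $u_a=\frac12(1-a^2)(V^2-W^2)$. As $a\to1$, the two concordant cells become $\{V>t\}$ and $\{V\le t\}$. The cell $(1,0)$ is
$$\big|\sqrt{(1+a)/2}\,V-t\big|<\sqrt{(1-a)/2}\,W,$$
up to its boundary. Conditionally on it, $V\to t$, and $W$ has limiting density $we^{-w^2/2}$ on $(0,\infty)$, whose second moment is $2$. By dominated convergence and the inequality $t\phi(t)<(1+t^2)\bar\Phi(t)$,
$$\frac{2\Delta_t(a)}{1-a^2}\longrightarrow\frac{t\phi(t)}{\bar\Phi(t)}-\frac{t\phi(t)}{\Phi(t)}-2(t^2-2)<5-t^2\le0.$$
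So $\Delta_t(a)$ is negative near $1$ and tends to zero. Also $S_{11}\ge t^2\bar\Phi(t)$. There is therefore $\rho_2<1$, depending only on $t$, such that $0<T(a)<a$ for $\rho_2\le a<\rho^\circ$.

In the limiting case $\rho^\circ=1$, only the concordant cells have mass. On $(1,1)$ we have $y^1y^2>0$. On $(0,0)$ the coordinates have equal means, and their covariance is nonnegative for $a\ge0$ because $E(y^2\mid y^1,x)$ is nondecreasing. Thus $T$ maps $[0,\rho_2]$ into $(0,1)$. By compactness and continuity in $\rho^\circ$, there is $\rho_1\in(\rho_2,1)$ with $T([0,\rho_2])\subset(0,\rho_1)$ for all $\rho^\circ$ close enough to $1$. This proves (18).

*A trap.* We use Proposition A.2 conditionally on the data. By Markov's inequality, outside a set of data of exponentially small probability, its failure probability remains exponentially small. By (18), there are a box $B_1$ and $c_1>0$ such that each iteration leaves $B_1\times[0,\rho_1]$ with probability at most $e^{-c_1n}$.

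*Reaching the trap.* Let $h>0$ be small, with $\rho^\circ-2h>\rho_1$. On $[\rho_1,\rho^\circ-h]$ we have $\sigma\le T(a)\le a-\sigma$ for some $\sigma>0$. Apply Proposition A.2 with a finer accuracy and a smaller box $B_2\subset B_1$. From any point of $B_2\times[\rho_1,\rho^\circ-h]$, the chain then enters the trap within $L=\lceil2/\sigma\rceil$ iterations, with probability at least $1/2$.

Since $S(\rho^\circ)=\Gamma_{\rho^\circ}$, we can also choose $B_2$ and a neighbourhood $\mathcal U$ of the truth, disjoint from the trap, with the following property. From any point of $\mathcal U$, with probability at least $1/2$, the next thresholds lie in $B_2$ and the next matrix $\bar S$ is within $h$ of $\Gamma_{\rho^\circ}$.

Given such an $\bar S$, compare the law $P=\mathcal W^{-1}(n+3,n\bar S)$ with
$$P'=\mathcal W^{-1}(n+3,n\Gamma_{\rho^\circ-3h/2}).$$
Their divergence is $n+3$ times a divergence between Gaussian laws, so $\mathrm{KL}(P'\|P)\le Cnh^2$, with $C$ independent of small $h$. The event $\mathcal H=\{\rho^\circ-2h\le\Pi(\Lambda)\le\rho^\circ-h\}$ has $P'(\mathcal H)\ge1/2$ for large $n$. The inequality
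$$P'(\mathcal H)\log\{1/P(\mathcal H)\}\le\mathrm{KL}(P'\|P)+\log2$$
gives $P(\mathcal H)\ge\frac14e^{-2Cnh^2}$. The constant $c_1$ was fixed before $h$, so we may assume that $2Ch^2\le c_1/2$.

*Counting visits.* Put $N=\lfloor e^{c_1n}/2\rfloor$. From any point of $\mathcal U$, the chain avoids $\mathcal U$ at all times $L+1<s\le N$ with probability at least $p_n=e^{-c_1n/2}/32$.

Let $\mathcal V_r$ be the event that the chain is in $\mathcal U$ at time $r$ and avoids it at all times $r+L+1<s\le r+N$. By the Markov property, $\Pr(\mathcal V_r)$ is at least $p_n$ times the probability of being in $\mathcal U$ at time $r$. Among $N$ consecutive indices, at most $L+2$ of the events $\mathcal V_r$ can occur. The expected proportion of visits in any block of $N$ iterations is thus at most $(L+2)/(Np_n)$, which is exponentially small. □

### B.3 Proof of Theorem 4.2

(a) By (2),
$$k(z):=\Pi'(\Gamma_z)[Q(z)]=\gamma-(1+\gamma^2)\,z\,\{1-\kappa(z)z/2\}.$$
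At $\gamma=z=a$, this equals
$$\tfrac12a^2(1+a^2)\Big\{\kappa(a)-\frac{2a}{1+a^2}\Big\}<0.$$
Choose $\gamma\in(a,1)$ so close to $a$ that $k(a)<0$ still holds, and take $\tau^\circ=(t,\gamma t)$. Proposition A.1 gives
$$\Pi(S(z))=z+t^2q^\circ\{k(z)+o(1)\}$$
uniformly on $[0,a]$. The function $k$ is continuous, with $k(0)>0>k(a)$, and $t^2q^\circ\to0$. So for large $t$, the map $\Pi\circ S$ sends $[0,a]$ into a compact subset of $(0,a)$. Proposition A.2 and a union bound conclude the proof.

(b) At $\Lambda=\Gamma_a$, the function $F(\cdot,\Lambda)$ has the unique nondegenerate minimizer $a$. When $\Lambda$ ranges over a compact set of positive definite matrices, the minimizers stay in a compact subset of $(-1,1)$. They satisfy
$$z(1-z^2)+(1+z^2)\Lambda_{12}-z(\Lambda_{11}+\Lambda_{22})=0.$$
The implicit function theorem shows that $\Pi_{\rm KL}$ is a rule with the stated slope.

Let $\ell(a)=\sum_xP^\circ(x)\log P_a(x)$. It tends to $-\infty$ at $\pm1$, and by (5),
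$$\ell'(a)=\phi_a(\tau^\circ)\,(q^\circ-q_a)\sum_xP_a(x)^{-1}.$$
So $\rho^\circ$ is its only stationary point. Jensen's inequality gives the EM bound
$$\ell(a')-\ell(a)\ge F(a,S(a))-F(a',S(a)).$$
The gain $G(a)=F(a,S(a))-\min_zF(z,S(a))$ is continuous and nonnegative. It is positive for $a\ne\rho^\circ$, because the derivative of $F(\cdot,S(a))$ at $a$ is $-\ell'(a)$.

Let $a$ lie in the compact set $\mathcal K=\{\ell\ge\ell(0)-1\}$. If $\delta$ is small and $\|\Lambda-S(a)\|\le\delta$, then
$$\ell(\Pi_{\rm KL}(\Lambda))\ge\ell(a)+G(a)-C\delta.$$
Choose $\sigma\in(0,1/2)$ so that $\ell(a)\ge\ell(\rho^\circ)-2\sigma$ implies $|a-\rho^\circ|\le\varepsilon$. On $\mathcal K\cap\{\ell\le\ell(\rho^\circ)-\sigma\}$, we have $G\ge g_0$ for some $g_0>0$. Apply Proposition A.2 with $\mathcal K\subset[-\bar\rho,\bar\rho]$ and $C\delta<\min(g_0/2,\sigma)$.

On the resulting event, $\ell(\rho^{(r)})$ increases by at least $g_0/2$ per iteration whenever it is at most $\ell(\rho^\circ)-\sigma$. Otherwise it decreases by less than $\sigma$. The chain therefore stays in $\mathcal K$. After a bounded number of iterations, it satisfies $\ell(\rho^{(r)})\ge\ell(\rho^\circ)-2\sigma$ up to time $e^{cn}$. □
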